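# On a Short Proof of Strong Consistency for Recursive Stochastic Newton-Raphson Type Identification Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** The strong consistency theorem of Kovačević, Kovačević and Đurović for recursive Newton-Raphson type identification of ARX systems is reconsidered. The theorem assumes white noise of finite variance, an odd nonlinearity of at most linear growth whose noise average satisfies a sector condition, regressors bounded by a power of a logarithm, and a matching excitation condition. A short proof is given under the same assumptions. The accumulated gain is added to the usual Lyapunov function, after which the conditional growth factors are bounded by a telescoping product. The only martingale result needed is Ville's maximal inequality, and no series has to be shown to converge. The argument also lowers the logarithmic exponent in the error bound to any number greater than one.

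**Keywords:** Recursive algorithms, strong consistency, parameter estimation, martingales, weak excitation.

## 1 Introduction

Least squares estimates are sensitive to heavy tailed disturbances, and a common remedy is to pass the prediction error through a nonlinear function [1–3]. The resulting recursive estimates have no closed form, which complicates their analysis. For least squares itself, Lai and Wei proved strong consistency when the smallest eigenvalue of the information matrix tends to infinity faster than the logarithm of the largest one, assuming bounded conditional noise moments of some order above two [4], see also [5]. Kovačević, Kovačević and Đurović obtained a result of this kind for a class of nonlinear Newton-Raphson type algorithms [6, Theorem 2]. Their proof rests on the almost supermartingale theorem of Robbins and Siegmund [7]. Related Lyapunov arguments have been given for robust identification of Hammerstein models [8], and for a projected quasi-Newton algorithm with binary observations and bounded regressors [9].

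The aim of this article is to give a simpler proof of the theorem in [6], with no added assumptions. The proof follows one positive scalar process, formed from the Lyapunov function and the accumulated gain. From some time on, its conditional growth factor is at most a fixed power of the growth factor of the accumulated gain. Multiplying these factors gives consistency together with a rate of convergence.

## 2 Problem Formulation

Consider the ARX system

$$y(i)=-\sum_{j=1}^{n}a_jy(i-j)+\sum_{j=1}^{m}b_ju(i-j)+\xi(i)=Z^T(i)\Theta+\xi(i), \tag{1}$$

with regressor $Z^T(i)=[-y(i-1),\dots,-y(i-n),u(i-1),\dots,u(i-m)]$ and unknown parameter vector $\Theta^T=[a_1,\dots,a_n,b_1,\dots,b_m]$ of dimension $d=n+m$. Given a Borel function $\psi$, an initial guess $\hat\Theta(0)$ and a positive definite matrix $\Gamma(0)$, the algorithm of [6] is

$$\hat\Theta(i)=\hat\Theta(i-1)+\Gamma(i)Z(i)\psi(\nu(i)),\qquad \nu(i)=y(i)-Z^T(i)\hat\Theta(i-1), \tag{2}$$

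$$\Gamma^{-1}(i)=\Gamma^{-1}(i-1)+\alpha Z(i)Z^T(i). \tag{3}$$

The increasing $\sigma$-algebras $F_i$ describe the past. The noise $\xi(i)$ is $F_i$-measurable, while $Z(i)$, and hence $\nu(i)-\xi(i)$, is $F_{i-1}$-measurable. This is the usual convention that the input does not anticipate the noise, and it is the one used in [6], see relations (30) and (39) there.

Write $\tilde\Theta(i)=\hat\Theta(i)-\Theta$, and let $r(i)$ and $\lambda(i)$ be the trace and the smallest eigenvalue of $\Gamma^{-1}(i)$. The analysis involves four scalars:

$$\begin{aligned}
x_i&=Z^T(i)\tilde\Theta(i-1), & V_i&=\tilde\Theta^T(i)\Gamma^{-1}(i)\tilde\Theta(i),\\
g_i&=Z^T(i)\Gamma(i)Z(i), & L_i&=1+g_1+\dots+g_i .
\end{aligned} \tag{4}$$

Thus $V_i$ is the Lyapunov function, $g_i\ge0$ is the gain, and $L_i$ is the accumulated gain, with $L_0=1$. The variables $x_i$, $g_i$ and $L_i$ are $F_{i-1}$-measurable. Constants implied by $O(\cdot)$ may depend on the sample path.

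## 3 Review of the Known Convergence Proof

Under the assumptions listed in the next section, the Lyapunov function satisfies

$$E\{V_i\mid F_{i-1}\}\le V_{i-1}+Cg_i(1+x_i^2) \tag{5}$$

for a constant $C>0$. There are two obstacles to using (5). The gains $g_i$ are not summable, and $x_i$ contains the estimation error that is to be bounded.

In [6], $V_i$ is divided by $\log^k r(i)$, and the two obstacles become the additive and the multiplicative perturbation in the Robbins-Siegmund theorem. The multiplicative one is bounded through a chain of eigenvalue and trace estimates. Both are then shown to be summable, by a determinant identity and a comparison with an integral.

The present proof keeps (5) and the determinant identity, which are standard in least squares theory [4, 5] and are derived again in the appendix. The rest is replaced by a study of

$$X_i=\varepsilon V_i+L_i$$

for a suitable $\varepsilon>0$. The reason for this choice is that eventually $1+x_i^2\le X_{i-1}/L_{i-1}$. Both obstacles then reduce to a single multiple of $g_i/L_{i-1}$, which is exactly the relative increment of $L_i$.

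The process $X_i$ is turned into a martingale by dividing it by the product of its conditional growth factors. This is the classical multiplicative decomposition [10, 11], and a similar division occurs in the proof of the Robbins-Siegmund theorem. Here the product is allowed to diverge, and it supplies the rate. A quadratic form and a log-determinant are also combined in the exponential supermartingales used for linear estimates with sub-Gaussian noise [12].

## 4 Convergence Analysis

The only martingale result used is Ville's inequality [13].

**Lemma 1** *If $\{S_i,F_i\}$ is a nonnegative martingale with $S_0=1$, then $P\{\sup_iS_i\ge a\}\le1/a$ for every $a>0$. In particular, $\sup_iS_i<\infty$ with probability one (w.p.1).*

The assumptions below are numbered as in [6].

**Theorem 1** *Let the system (1) and the algorithm (2), (3) satisfy the following conditions:*

- *A1 The autoregressive part of (1) is stable and the input is bounded.*
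- *A2 The variables $\xi(i)$ are independent, identically distributed and symmetric, with $E\{\xi(i)\mid F_{i-1}\}=0$ and $E\{\xi^2(i)\mid F_{i-1}\}=\sigma^2<\infty$.*
- *A3 $\psi$ is odd and almost everywhere continuous.*
- *A4 $|\psi(z)|\le k_1(1+k_2|z|)$ for constants $k_1>0$ and $k_2\ge0$.*
- *A5 $\alpha$ is a finite positive constant.*
- *A6 The function $\phi_1(z)=E\{\psi(z-\xi(i))\mid F_{i-1}\}$ satisfies $z\phi_1(z)\ge\alpha z^2/2$ for all $z$.*
- *A7 $\|Z(i)\|^2\le M\log^\delta r(i)$ for all large $i$, w.p.1, where $M>0$ and $\delta>0$.*
- *A8 $\lambda(i)\to\infty$ and $\log^kr(i)/\lambda(i)\to0$ w.p.1, for some $k\ge1+\delta$.*

*Then $\hat\Theta(i)\to\Theta$ w.p.1. Moreover, for every $c>1$,*

$$\|\hat\Theta(i)-\Theta\|^2=O\!\left(\frac{\log^cr(i)}{\lambda(i)}\right)\quad\text{w.p.1.} \tag{6}$$

The complete proof appears in the appendix. In A6, the function $\phi_1$ is computed from the conditional distribution of $\xi(i)$ given $F_{i-1}$, so that an $F_{i-1}$-measurable variable may be substituted for $z$.

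Theorem 1 contains [6, Theorem 2], where A8 is required with $k>1+\delta$. It also contains the rate estimate [6, relation (53)], which has the exponent $k$ in place of $c$.

**Remark 1** *The proof does not use A1, the independence, identical distribution or symmetry of the noise, the continuity of $\psi$, or the particular form of the regressor. It therefore applies to any regression $y(i)=Z^T(i)\Theta+\xi(i)$ with $F_{i-1}$-measurable $Z(i)$ that satisfies the remaining conditions.*

**Remark 2** *Condition A6 forces $|\phi_1(z)|\ge\alpha|z|/2$, which is impossible for a bounded $\psi$. Hence Huber's saturation function is covered neither by Theorem 1 nor by [6, Theorem 2], although it is offered as an example in [6]. The extension to correlated noise indicated in [6, Remark 4] is not considered here.*

## 5 Examples

The two examples below illustrate the scope of the theorem and are not needed for its proof.

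First, let $\xi(i)$ satisfy A2 and be independent of $F_{i-1}$. Take $\psi(z)=\alpha z/2+\chi(z)$, where $\chi$ is odd, bounded and nondecreasing, for instance Huber's function. Conditions A3 and A4 clearly hold. The function $z\mapsto E\{\chi(z-\xi(i))\}$ is odd and nondecreasing, so A6 holds as well.

Second, in the regression setting of Remark 1, the bound (6) can fail for $c=1$. Take a scalar parameter, $Z(i)=1$, $\alpha=\Gamma(0)=1$, $\hat\Theta(0)=\Theta$, $\psi(z)=z/2$ and independent standard normal noise. Then $r(i)=\lambda(i)=i+1$, conditions A2–A8 hold, and (2) gives $\tilde\Theta(i)=p_iW_i$, where

$$p_i=\prod_{j=1}^i\Big(1-\frac1{2(j+1)}\Big)\asymp i^{-1/2},\qquad W_i=\sum_{j=1}^i\frac{\xi(j)}{2(j+1)p_j}.$$

The variance $s_i^2$ of $W_i$ is of order $\log i$, and $W_i/s_i$ is standard normal. For every $a$, the tail event $\{\limsup_i W_i/s_i\ge a\}$ therefore has positive probability, and so has probability one by Kolmogorov's zero-one law. Consequently $\lambda(i)\tilde\Theta^2(i)/\log r(i)\asymp W_i^2/s_i^2$ is unbounded w.p.1.

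## 6 Conclusion

The consistency theorem of [6] has been proved under its original assumptions by adding the accumulated gain to the Lyapunov function. A telescoping product and a maximal inequality take the place of the almost supermartingale theorem, the chain of trace estimates and the summability argument. The same calculation admits the endpoint $k=1+\delta$ in the excitation condition and gives the error bound (6) for every $c>1$.

## Appendix

## A Proof of the Convergence Theorem 1

Fix $c>1$. All relations hold w.p.1.

*The accumulated gain.* By (3), $\Gamma(i)\Gamma^{-1}(i-1)=I-\alpha\Gamma(i)Z(i)Z^T(i)$. Since $\det(I-vw^T)=1-w^Tv$,

$$0<\frac{\det\Gamma^{-1}(i-1)}{\det\Gamma^{-1}(i)}=1-\alpha g_i\le\exp(-\alpha g_i).$$

Multiplying these inequalities gives $\exp(\alpha(L_i-1))\det\Gamma^{-1}(0)\le\det\Gamma^{-1}(i)\le r(i)^d$. Also $r(i)\ge\lambda(i)\to\infty$ and $g_i\le\|Z(i)\|^2/\lambda(i)$. Hence, by A7 and A8,

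$$L_i=O(\log r(i)),\qquad g_iL_i=O\!\left(\frac{\log^{1+\delta}r(i)}{\lambda(i)}\right)\to0. \tag{7}$$

*One step of the algorithm.* Put $\psi_i=\psi(\nu(i))=\psi(\xi(i)-x_i)$. By (2) and (3),

$$V_i=V_{i-1}+\alpha x_i^2+2x_i\psi_i+g_i\psi_i^2 .$$

Since $\psi$ is odd, $E\{\psi_i\mid F_{i-1}\}=-\phi_1(x_i)$, so by A6 the term $\alpha x_i^2+2x_i\psi_i$ has nonpositive conditional mean. By A2 and A4, $E\{\psi_i^2\mid F_{i-1}\}\le C(1+x_i^2)$ with $C=2k_1^2(1+k_2^2(1+\sigma^2))$. This proves (5). Now set

$$\varepsilon=\frac{c-1}{C},\qquad X_i=\varepsilon V_i+L_i\ge1,\qquad \rho_i=\frac{E\{X_i\mid F_{i-1}\}}{X_{i-1}} .$$

From (5) and $L_i=L_{i-1}+g_i$,

$$0<\rho_i\le1+c\,g_i\,\frac{1+x_i^2}{X_{i-1}}<\infty. \tag{8}$$

*The growth factors.* The Cauchy-Schwarz inequality and (3) give

$$x_i^2\le g_i\,\tilde\Theta^T(i-1)\Gamma^{-1}(i)\tilde\Theta(i-1)=g_i(V_{i-1}+\alpha x_i^2),$$

that is, $x_i^2\le g_iV_{i-1}/(1-\alpha g_i)$. By (7), both $g_i$ and $g_iL_{i-1}$ tend to zero. So for all large $i$ we have $x_i^2L_{i-1}\le\varepsilon V_{i-1}$, or equivalently $(1+x_i^2)/X_{i-1}\le1/L_{i-1}$. For these $i$, relation (8) and Bernoulli's inequality yield

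$$\rho_i\le1+\frac{c\,g_i}{L_{i-1}}\le\Big(\frac{L_i}{L_{i-1}}\Big)^c .$$

The product of the right-hand sides telescopes, and the finitely many earlier factors are finite. Thus $\rho_1\cdots\rho_i=O(L_i^c)$.

*The martingale.* Let $S_i=X_i/(X_0\rho_1\cdots\rho_i)$. By the definition of $\rho_i$, we have $S_0=1$ and $E\{S_i\mid F_{i-1}\}=S_{i-1}$ for every $i\geq 1$. So $S_i$ is a nonnegative martingale, and it is bounded w.p.1 by Lemma 1. Therefore

$$\varepsilon\lambda(i)\|\tilde\Theta(i)\|^2\le X_i=X_0S_i\,\rho_1\cdots\rho_i=O(L_i^c)=O(\log^cr(i)).$$

This is (6). Taking $c=k$ and using A8 gives $\hat\Theta(i)\to\Theta$ w.p.1. ∎
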